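# Piecewise Convexity and the Solvability of Semialgebraic NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a continuous semialgebraic map have components whose Hessians are positive semidefinite almost everywhere. If its nonlinear complementarity problem has no solution, the active components stay negative on a half-line. The existence theorems for copositive, positive semidefinite and P-matrices therefore extend to these maps. Conversely, any continuous semialgebraic function of homogeneity degree one without this Hessian property yields, up to affine substitutions and affine terms, a counterexample to each of the three extensions.

**AMS Classification.** 14P10, 26B25, 90C33

Given a continuous map $f:R^n_+\to R^n$, the problem NCP($f$) asks for $z\ge 0$ with $f(z)\ge 0$ and $z^Tf(z)=0$. We abbreviate these conditions as $f(z)\ge 0\ [z]$, and call the problem feasible if the two inequalities can be met. Many existence proofs start from the following alternative, which is Theorem 1 of Bidard ([1]). Earlier forms are due to Eaves ([6]), Smith ([19]) and Isac, Bulavski and Kalashnikov ([12]). Let $\|z\|=\sum_i|z_i|$ and fix a vector $u>0$.

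**Alternative Lemma.** *If NCP($f$) has no solution, there exist vectors $z_k$ with $\|z_k\|\to\infty$ and scalars $\lambda_k>0$ such that*

$$f(z_k)+\lambda_k u\ge 0\quad [z_k]. \tag{1}$$

**Proof.** By Brouwer's theorem, the simplex $\{w\ge0;\ u^Tw\le k\}$ contains a point $z_k$ that minimizes $w\mapsto f(z_k)^Tw$ over it. The optimality conditions of this linear programme are (1), with $\lambda_k\ge0$ and $\lambda_k(k-u^Tz_k)=0$. If $\lambda_k$ were zero, $z_k$ would solve NCP($f$). ■

Any sequence with the properties in the lemma is called *exceptional*, and a cluster point of $z_k/\|z_k\|$ is called a *direction* of the sequence.

For $f(z)=Mz+q$, a solution is known to exist in three classical cases:

- $M$ is copositive and $q^Tx\ge0$ for each solution $x$ of $Mx\ge0\ [x]$ (Lemke [13]; [4], Theorem 3.8.6);
- $M$ is positive semidefinite and the problem is feasible (Cottle [3]);
- $M$ is a P-matrix (Samelson, Thrall and Wesler [18]).

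All three statements fail for nonlinear maps. This is shown, respectively, by the homogeneous example of Bidard ([1]), the monotone example of Megiddo ([14]), and $f(z)=-1/(1+z)$. The usual remedies exclude the boundary cases. One requires $q^Tx>0$ for nonzero $x$ ([1], [10], [11]), or a strictly feasible point (Moré [15]). Gowda and Pang ([10]) do reach the boundary of the copositive case, provided the set of solvable vectors $q$ is closed, and they verify this for polyhedral maps. See also [7] and [9].

We determine which nonlinearities the three theorems tolerate, among continuous semialgebraic functions. Kinks do no harm, even concave kinks along curved surfaces. If the Hessians of the components are positive semidefinite wherever they exist, an exceptional sequence can be replaced by a half-line (Theorem 1), and the three theorems hold (Corollaries 1 and 3, Theorem 2). On the other hand, a function of homogeneity degree one whose Hessian has a negative eigenvalue at a smooth point generates a counterexample to each of them (Theorem 3). The main step is that the Hessian condition survives partial minimization (Lemma 3). We also answer a question of Gowda ([9]): for polynomial maps, uniqueness for every $q$ does not imply existence.

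Below, *definable* means semialgebraic. The proofs hold unchanged in any fixed o-minimal expansion of the real field, so exponentials, logarithms and real powers may be allowed. We use the following standard facts ([5]).

- Projections, minima, derivatives and other first-order constructions preserve definability.
- A definable subset of $R$ is a finite union of points and intervals, and their number is bounded in a definable family.
- A definable function of $n$ variables is $C^2$ outside a closed definable set of dimension less than $n$. Such a set has measure zero.
- If a definable set $S$ has dimension at most one, then $\overline S\setminus S$ is finite.

A real function on a polyhedron $P$ is *piecewise convex* if it is continuous and definable, and every segment of $P$ is a finite union of segments on which it is convex. A map is piecewise convex if its components are. The class contains the continuous definable convex functions and the piecewise affine functions. It is closed under sums, nonnegative multiples, finite maxima, finite minima and affine substitutions.

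On a half-line, a piecewise convex function is convex from some point on. Hence:

$$\text{if it is bounded above on the half-line, it is eventually nonincreasing.} \tag{2}$$

**Lemma 1** *Let $\varphi$ be continuous and definable on a polyhedron $P$ with nonempty interior. Then $\varphi$ is piecewise convex if and only if its Hessian is positive semidefinite at each interior point near which it is $C^2$.*

**Proof.** A negative eigenvalue makes $\varphi$ strictly concave on a short segment, so the condition is necessary.

Conversely, let $Z$ consist of the boundary of $P$ and the interior points near which $\varphi$ is not $C^2$. It is a closed definable null set. By Fubini's theorem, for almost every $(a,b)\in P\times P$, the set of $\theta\in[0,1]$ with $a+\theta(b-a)\in Z$ is null. That set is then finite, with at most $N$ elements, where $N$ does not depend on $(a,b)$. So $[a,b]$ splits into $N+1$ possibly degenerate segments on which $\varphi$ is convex.

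Every segment of $P$ is a limit of such segments. Along a subsequence the subdivision points converge, and convexity passes to the limit by continuity. ■

The term 'piecewise convex' is sometimes reserved for finite minima of convex functions. Our class is larger, even locally. Consider

$$\varphi(z)=\begin{cases}z_1^4&\text{if } z_2\ge z_1^2,\\ 9z_2^2-14z_1^2z_2+6z_1^4&\text{if } z_2\le z_1^2.\end{cases}$$

Below the parabola, the Hessian has a diagonal entry $18$ and determinant $512z_1^2-504z_2>0$. So $\varphi$ is piecewise convex. At $z=(t,0.9t^2)$ with $t>0$,

$$\varphi(0.9z)=0.6561\,t^4>0.621\,t^4=0.9\,\varphi(z).$$

If $\varphi$ were a finite minimum of convex functions near the origin, one of them would agree with $\varphi$ at such points for arbitrarily small $t$. It would then vanish at the origin, and give the opposite inequality.

For convex functions, Lemmas 3 and 5 below are classical ([17], Sections 5 and 8). The example shows that the general case cannot be reduced to them by selecting a convex piece. We reduce it instead to plane geometry.

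**Lemma 2** *Let $\psi$ be piecewise convex on a polyhedron $Q\subset R^2$. Let $\Gamma\subset Q$ be the graph of a definable $C^2$ function on an open interval, whose second derivative never vanishes. All but finitely many points of $\Gamma$ are the centre of an open disc $D\subset Q$ with the following property: $\psi$ is convex on each segment of $D$ that lies weakly above $\Gamma$ or weakly below $\Gamma$.*

**Proof.** A line meets $\Gamma$ at most twice. Hence $Q$ has nonempty interior, and only finitely many points of $\Gamma$ lie on its boundary.

Let $Z$ be as in the proof of Lemma 1. The set $Z\setminus\Gamma$ has dimension at most one, so its closure contains only finitely many points of $\Gamma$. Every remaining point is the centre of a small disc $D\subset Q$ with $D\cap Z\subset\Gamma$. The Hessian of $\psi$ is positive semidefinite on $D\setminus\Gamma$.

A segment of $D$ lying weakly on one side of $\Gamma$ can be moved into $D\setminus\Gamma$ by an arbitrarily small vertical translation. The function $\psi$ is convex on the translates, hence on the segment. ■

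**Lemma 3** *Let $\varphi(y,w)$ be piecewise convex on a polyhedron $P$ whose sections $P_y=\{w;\ (y,w)\in P\}$ are bounded. Then*

$$m(y)=\min_{w\in P_y}\varphi(y,w)$$

*is piecewise convex on the projection of $P$.*

**Proof.** We may eliminate the coordinates of $w$ one at a time, so let $w$ be a scalar. The endpoints of $P_y$ are then continuous in $y$, and $m$ is continuous and definable. The remaining property concerns segments only, so we may also take $y$ to be a scalar.

Let $\tau(y)$ be the least minimizer. It is definable. Apart from finitely many points, the domain of $m$ splits into finitely many open intervals on each of which $m$ and $\tau$ are $C^2$, and $\tau''$ vanishes either everywhere or nowhere. It suffices to prove that $m''\ge0$ on each such interval.

If $\tau$ is affine, $m$ is the restriction of $\varphi$ to a line, and $m''\geq0$.

Otherwise, take a point $(y,\tau(y))$ and a disc $D$ given by Lemma 2. For small $\varepsilon$, the chord joining the points of the graph of $\tau$ with abscissae $y\pm\varepsilon$ lies in $D$, on one side of the graph. So $\varphi$ is convex on that chord. Evaluating $\varphi$ at its midpoint gives

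$$m(y)\le\varphi\Big(y,\frac{\tau(y-\varepsilon)+\tau(y+\varepsilon)}2\Big)\le\frac{m(y-\varepsilon)+m(y+\varepsilon)}2 .$$

Thus $m''(y)\ge0$ at all but finitely many points of the interval, and by continuity at all of them. ■

**Lemma 4** *Let $\psi(r,s)$ be piecewise convex on a polyhedron $Q\subset R^2$ with bounded sections $Q_r$, and let $U_r=\{s\in Q_r;\ \psi(r,s)<0\}$. Assume that $s_k\in U_{r_k}$, $r_k\to+\infty$ and $s_k/r_k\to0$. Then, for some $k$, the connected component of $s_k$ in $U_{r_k}$ is contained in $U_r$ for every $r\ge r_k$.*

**Proof.** For large $r$, the set $U_r$ has a constant number of components, which we number from bottom to top. After taking a subsequence, $s_k$ always lies in the component with the same number. Denote this component by $C(r)$ and its endpoints by $\alpha(r)\le\beta(r)$.

By definability, the following holds for all $r$ beyond some $r_0$. The functions $\alpha$ and $\beta$ are $C^2$. Each of their second derivatives is always positive, always negative or always zero. Each endpoint belongs to $C(r)$ either always or never.

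We claim that $\alpha$ is convex. Otherwise $\alpha''<0$, and Lemma 2 gives a point $p=(r,\alpha(r))$ and a disc $D\subset Q$ around it. Since $p$ is interior to $Q$ and $\alpha(r)$ is an endpoint of a component of $U_r$, we have $\psi(p)=0$ and $\alpha(r)<\beta(r)$. Take a short segment of the tangent at $p$, centred at $p$. It lies weakly above the graph of $\alpha$, so $\psi$ is convex on it. Its two ends lie strictly between the graphs of $\alpha$ and $\beta$, so $\psi$ is negative there. This contradicts $\psi(p)=0$. Symmetrically, $\beta$ is concave.

A convex function with a positive slope somewhere grows at least linearly. Since $\alpha(r_k)\le s_k=o(r_k)$, the function $\alpha$ is nonincreasing. Likewise $\beta$ is nondecreasing. The intervals $C(r)$ therefore increase with $r$, and any $k$ of the subsequence with $r_k>r_0$ will do. ■

**Lemma 5** *Let $g$ be piecewise convex on a polyhedron $P\subset R^n$. Let $z_k\in P$ satisfy $g(z_k)<0$, $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to x$. Then there exists $z$ such that $z+tx\in P$ and $g(z+tx)\le g(z)<0$ for all $t\ge0$.*

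**Proof.** Choose linear coordinates $(r,y)\in R\times R^{n-1}$ in which $x=(1,0)$. Then $z_k=(r_k,y_k)$, with $r_k\to+\infty$ and $y_k/r_k\to0$. Call a subpolyhedron of $P$ *good* if, for every large $r$, it has a point with first coordinate $r$ at which $g<0$.

By Lemma 3, the function

$$\psi(r,\rho)=\min\{g(r,y);\ (r,y)\in P,\ \|y\|_\infty\le\rho\},\qquad 0\le\rho\le r,$$

is piecewise convex on the polyhedron where it is defined. It is negative at $(r_k,\|y_k\|_\infty)$ for large $k$. By Lemma 4, there is a fixed $\rho$ such that $P_0=P\cap\{\|y\|_\infty\le\rho\}$ is good.

Suppose that $P_{j-1}\subset P_0$ is good, and put

$$\psi_j(r,s)=\min\{g(r,y);\ (r,y)\in P_{j-1},\ y_j=s\}.$$

This function is piecewise convex by Lemma 3. For every large $r$, it is negative at some $s\in[-\rho,\rho]$. Lemma 4 gives a value $s$ such that $P_j=P_{j-1}\cap\{y_j=s\}$ is good.

The good polyhedron $P_{n-1}$ lies on a line parallel to $x$. Hence $g$ is negative on a half-line of $P$ with direction $x$. By (2), it suffices to take $z$ far enough along it. ■

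**Theorem 1** *Let $f:R^n_+\to R^n$ be piecewise convex, and let $x$ be a direction of an exceptional sequence. There exists $z\ge0$ such that*

$$f_i(z+tx)\le f_i(z)<0\qquad\text{for all } t\ge0 \text{ and all } i \text{ with } z_i+x_i>0. \tag{3}$$

*In particular, if NCP($f$) has no solution, (3) holds for some $z\geq0$ and some nonzero $x\ge0$.*

**Proof.** Take a subsequence along which $z_k/\|z_k\|\to x$ and the support $I$ of $z_k$ is constant. Let $P$ be the face of $R^n_+$ formed by the vectors supported in $I$, and let $g=\max_{i\in I}f_i$.

By (1), $f_i(z_k)=-\lambda_ku_i$ for $i\in I$, so $g(z_k)<0$. Lemma 5 gives a half-line of $P$ with direction $x$ on which all the $f_i$, $i\in I$, are negative. By (2), they are all nonincreasing beyond some point $z$ of that half-line. ■

The half-line plays the part of the ray on which Lemke's method may end ([13]), although its points need not solve (1). The next three corollaries use it to exclude exceptional sequences. A map $h$ is *copositive* if $z^Th(z)\ge0$ for all $z\geq 0$.

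**Corollary 1** *Let $h:R^n_+\to R^n$ be piecewise convex and copositive. Assume that, for some $\gamma>0$, the maps $z\mapsto t^{-\gamma}h(tz)$ tend to a limit $h^\infty$ as $t\to\infty$, uniformly on compact sets. (If $h$ is homogeneous of degree $\gamma$, then $h^\infty=h$.) If*

$$q^Tx\ge0\quad\text{for every solution } x \text{ of NCP}(h^\infty), \tag{4}$$

*then $h+q$ has no exceptional sequence, and NCP($h+q$) has a solution.*

**Proof.** Let $f=h+q$ have an exceptional sequence with direction $x$. Copositivity and (1) give $\lambda_ku^Tz_k\le-q^Tz_k$. With $z$ as in Theorem 1, copositivity and (3) give

$$q^T(z+tx)\le(z+tx)^Tf(z+tx)\le(z+tx)^Tf(z).$$

Divide by $t$ and let $t\to\infty$. We have shown, from copositivity and piecewise convexity alone, that

$$(\lambda_k)\text{ is bounded}\qquad\text{and}\qquad q^Tx\le x^Tf(z)<0. \tag{5}$$

The vectors $z_k/\|z_k\|$ and $\|z_k\|^{-\gamma}(f(z_k)+\lambda_ku)$ are nonnegative and orthogonal. Along a subsequence they tend to $x$ and $h^\infty(x)$. So $x$ solves NCP($h^\infty$), and (5) contradicts (4). ■

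For $h$ homogeneous of degree one, (4) is assumption $(H_2)$ of [1], which is shown there to be insufficient in general.

The closedness hypothesis of [10] can fail under the assumptions of Corollary 1. Take

$$h(z)=\Big(z_1,\ \frac{z_1^2}{z_1+z_2},\ z_2\Big),\qquad q=(-1,-\varepsilon,-1),$$

with $h$ extended by continuity. The vector $(1,\varepsilon^{-1}-1,0)$ is a solution for $0<\varepsilon\le1/2$. For $\varepsilon=0$, a solution would have $z_1=1$, $z_2\ge1$ and $h_2(z)>0$, which violates complementarity.

The next result replaces by weak inequalities the two strict ones in Bidard's theorem ([1], Corollary 2; [2]), for piecewise convex data.

**Corollary 2** *Let $F:R^n_+\to R^m$ and $G:R^m_+\to R^n$ be piecewise convex, with $F$ homogeneous of degree one and $v^TG(y)+y^TF(v)\ge0$ for all $(v,y)\ge0$. Let $c\le0$, and let $d^Tv\le0$ whenever $v\ge0$ and $F(v)\ge0$. Then the following system has a solution:*

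$$F(v)\ge c\quad[y],\qquad G(y)\ge d\quad[v].$$

**Proof.** The system is NCP($h+q$) for the copositive map $h(v,y)=(G(y),F(v))$ and $q=(-d,-c)$. Let $(\xi,\eta)$ be a direction of an exceptional sequence $(v_k,y_k)$.

By (5), the $\lambda_k$ are bounded and $d^T\xi+c^T\eta>0$. By (1), the vectors $F(v_k)$ are bounded below. Dividing them by $\|(v_k,y_k)\|$ gives $F(\xi)\ge0$. Hence $d^T\xi\le0$. Since also $c^T\eta\le0$, we have a contradiction. ■

A map $f$ is a *P-function* if $\max_i(z_i-w_i)(f_i(z)-f_i(w))>0$ for all distinct $z,w\ge0$. For such a map, NCP($f+q$) has at most one solution, whatever $q$ is ([15]).

**Corollary 3** *If $f$ is a piecewise convex P-function, NCP($f+q$) has exactly one solution for every $q$.*

**Proof.** If $f+q$ had an exceptional sequence, (3) would give $x_i(f_i(z+x)-f_i(z))\le0$ for all $i$, with $x\ne0$. This contradicts the definition of a P-function. ■

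Piecewise convexity cannot be replaced here by polynomiality. Let $s_i=1+z_i$ for $i=1,2$, and put

$$H=s_2^2-s_1^2-1,\qquad Y=s_2-s_1,\qquad W=s_1^2+s_2^2,$$

$$f_1=-H^2-Y^2-2WH,\qquad f_2=-H^2-Y^2+2WH.$$

The sum $H^2+Y^2$ is, in other coordinates, the familiar positive polynomial $(XY-1)^2+Y^2$ that does not attain its infimum. Thus $f_1+f_2<0$ everywhere, and NCP($f$) is infeasible. On the other hand, on a neighbourhood of $R^2_+$,

$$\frac{\partial f_1}{\partial z_1}=4s_1W+2Y>0,\qquad \frac{\partial f_2}{\partial z_2}=4s_2W-2Y>0,$$

$$\det Df=16\big(WY^2+(s_1+s_2)HY+4s_1s_2H^2\big)>0.$$

The last inequality holds because $(s_1+s_2)^2\le2W<16s_1s_2W$, and $H$ and $Y$ have no common zero. A map whose Jacobian is a P-matrix on a rectangle is a P-function there ([8], [16]). So this quartic map gives at most one solution for every $q$, and none for $q=0$.

Gowda ([9], Theorem 6.1) proved that, for polynomial maps, uniqueness for all $q$ implies existence for all $q$ if the problem defined by the leading term has only the zero solution. He asked whether that condition is superfluous. The example shows that it is not.

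The monotone case needs a further argument. Recall that $f$ is *monotone* if $(z-w)^T(f(z)-f(w))\ge0$ for all $z,w\ge0$.

**Theorem 2** *Let $f:R^n_+\to R^n$ be monotone and piecewise convex. Every direction $x$ of an exceptional sequence satisfies*

$$\sup_{w\ge0}\,x^Tf(w)<0. \tag{6}$$

*Consequently, NCP($f$) has a solution if and only if it is feasible. The vectors $q$ for which NCP($f+q$) has a solution form a closed convex set.*

**Proof.** Let $\varphi(w)=x^Tf(w)$. Take $z$ as in Theorem 1, and let $\delta=-x^Tf(z)>0$. We show that $\varphi\le-\delta$.

First, $\varphi\le0$. Indeed, for $w\ge0$ and large $k$, monotonicity and (1) give

$$(z_k-w)^Tf(w)\le(z_k-w)^Tf(z_k)\le-\lambda_ku^T(z_k-w)\le0,$$

and it remains to divide by $\|z_k\|$.

Second, $\varphi(tx)\le-\delta$ for all $t\ge0$. For $r\ge0$, monotonicity between $tx$ and $z+(t+r)x$, followed by (3), gives

$$(z+rx)^Tf(tx)\le(z+rx)^Tf(z+(t+r)x)\le(z+rx)^Tf(z).$$

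Divide by $r$ and let $r\to\infty$.

Now suppose that $\varphi(y)>-\delta$ for some $y\ge0$. Choose $\varepsilon>0$ with $\varphi(y)-\varepsilon>-\delta$, and choose $S>\delta/\varepsilon$. Note that $S>1$. On the strip $t\ge0$, $0\le s\le S$, define

$$a(t,s)=x^Tf(tx+sy)-\varepsilon s,\qquad b(t,s)=y^Tf(tx+sy)+\varepsilon t .$$

The map $(a,b)$ is continuous and monotone, since the added terms are skew-symmetric. The function $a$ is piecewise convex, nondecreasing in $t$, and at most $-\varepsilon s$. By (2), for each $s$ it is constant for large $t$. Call this constant $\sigma(s)$, so that $a(t,s)\le\sigma(s)$ for all $t$. We have

$$\sigma(0)\le-\delta,\qquad \sigma(S)<-\delta,\qquad \sigma(1)\ge a(0,1)>-\delta .$$

The function $\sigma$ is upper semicontinuous. Indeed, let $\sigma(s^*)<c'$, and apply Lemma 4 to $a-c'$ and the constant sequence $s_k=s^*$. It gives a neighbourhood of $s^*$ in $[0,S]$ on which $a(t,\cdot)<c'$ for all large $t$. So $\sigma\le c'$ on that neighbourhood.

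Therefore $\sigma$ attains its maximum $c$, and its least maximizer $s_0$ lies in $(0,S)$. Choose $T$ with $a(T,s_0)=c$. The function $a(T+1,\cdot)$ is at most $c$, equals $c$ at $s_0$, and is less than $c$ on $[0,s_0)$. It is also convex on a left neighbourhood of $s_0$. Hence there is $\kappa>0$ such that

$$a(T+1,s_0+\theta)-c\le\kappa\theta\qquad\text{for small }\theta<0 .$$

Monotonicity between $(T+1,s_0+\theta)$ and $(T,s_0)$ reads

$$\big(a(T+1,s_0+\theta)-c\big)+\theta\big(b(T+1,s_0+\theta)-b(T,s_0)\big)\ge0 .$$

So $b(T+1,s_0+\theta)-b(T,s_0)$ is nonnegative for small $\theta>0$, and at most $-\kappa$ for small $\theta<0$. This contradicts the continuity of $b$, and proves (6).

Inequality (6) excludes feasibility. Applied to $f+q$, it shows that NCP($f+q$) has no solution exactly when $x^Tq+\sup_{w\geq0} x^Tf(w)<0$ for some $x\ge0$. The solvable vectors $q$ therefore form an intersection of closed half-spaces. ■

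We turn to the converse. Given $\varphi:R^m_+\to R$, say that a map $f:R^n_+\to R^n$ is *built on* $\varphi$ if each component has the form

$$f_i(z)=\ell_i(z)+c_i\,\varphi(A_iz+b_i),$$

where $\ell_i$ is affine, and the scalar $c_i$, the matrix $A_i$ and the vector $b_i$ are nonnegative. If $\varphi$ is linear, these are just the affine maps.

**Theorem 3** *Let $\varphi:R^m_+\to R$ be continuous, definable and homogeneous of degree one. The following are equivalent.*

*(a) The Hessian of $\varphi$ is positive semidefinite almost everywhere.*

*(b) NCP($h+q$) has a solution whenever $h$ is built on $\varphi$, homogeneous of degree one and copositive, and $q^Tx\ge0$ for all solutions $x$ of NCP($h$).*

*(c) NCP($f$) has a solution whenever it is feasible and $f$ is a monotone map built on $\varphi$.*

*(d) NCP($f$) has a solution whenever $f$ is a P-function built on $\varphi$.*

*If (a) fails, each of (b), (c) and (d) fails for a map with $n\le2$ and a single nonlinear component.*

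**Proof.** Under (a), Lemma 1 shows that $\varphi$ is piecewise convex, and so is every map built on it. Then (b), (c) and (d) follow from Corollary 1, Theorem 2 and Corollary 3.

Suppose that (a) fails. There are a point $p>0$ near which $\varphi$ is $C^2$ and a vector $d$ with $d^T\nabla^2\varphi(p)d<0$. After shortening $d$, we have $p\pm d>0$, and the function

$$k(\theta)=\varphi(p+\theta d)-\varphi(p)-\theta\,\nabla\varphi(p)^Td$$

is $C^2$ and satisfies $-C\le k''\le-c<0$ on $[-1,1]$, for some constants $c$ and $C$. For $|w|\le s$, put

$$\Psi(s,w)=\varphi(sp+wd)-\nabla\varphi(p)^T(sp+wd).$$

By homogeneity and Euler's identity, $\Psi(s,w)=s\,k(\theta)$ for $s>0$, where $\theta=w/s$. Thus $\Psi\le0$, with equality if and only if $w=0$. Moreover $\Psi_w=k'(\theta)$ and $\Psi_s=k(\theta)-\theta k'(\theta)$, so that

$$|\Psi_w|\le C|\theta|,\qquad \tfrac12c\,\theta^2\le\Psi_s\le\tfrac12C\theta^2 .$$

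With $K=2C^2/c$, we get $(\Psi_s+\Psi_w)^2\le\frac94C^2\theta^2\le4K\Psi_s$. Hence the matrix

$$J=\begin{pmatrix}K&0\\ \Psi_s+\Psi_w&\Psi_s\end{pmatrix}$$

has a positive semidefinite symmetric part. Consider the maps

$$h(z)=\big(Kz_1,\ \Psi(z_1+z_2,\,z_1)\big),\qquad f(z)=\big(1+K(z_1-1),\ \Psi(1+z_1+z_2,\,z_1-1)\big).$$

In them, $\varphi$ is evaluated at $z_1(p+d)+z_2p$ and at $z_1(p+d)+z_2p+(p-d)$ respectively, so both are built on $\varphi$. Both are continuous, with a Jacobian of the form $J$ in the interior of $R^2_+$. So both are monotone.

The map $h$ is homogeneous of degree one, and it is copositive because it is monotone and $h(0)=0$. The inequality $h_2(z)\ge0$ forces $z_1=0$. Hence $q=(-1,0)$ is orthogonal to all solutions of NCP($h$), while $h(z)+q\ge0$ is impossible. So (b) fails.

The inequality $f_2(z)\ge0$ holds exactly when $z_1=1$, and then $f(z)=(1,0)$. Thus NCP($f$) is feasible, but $z^Tf(z)=1$ at every feasible point. So (c) fails.

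Finally, the function $z\mapsto\Psi(1+z,1)$ on $R_+$ is built on $\varphi$, strictly increasing and negative. So (d) fails. ■

The first two counterexamples are modelled on those of [1] and [14]. The proof shows that these two examples are unavoidable: a version of each can be made from any smooth point with a direction of negative curvature. Theorem 3 classifies the admissible functions $\varphi$. It does not say that a particular map with a concave component must give an unsolvable problem.

Definability cannot simply be omitted. Let $\pi$ be the piecewise affine interpolant of $\theta^2$ at $0$ and at the points $2^{-j}$, $j\ge0$, so that $\theta^2\le\pi(\theta)\le2\theta^2$. With $s=z_1+z_2$, the map $h(z)=(2z_1,\,-s\,\pi(z_1/s))$ is continuous, homogeneous and copositive. Its components have zero Hessians almost everywhere. Yet $q=(-1,0)$ satisfies (4) and gives an infeasible problem.

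These results also bear on the procedure discussed at the end of [1]. It amounts to solving the problem on larger and larger simplices, as in the Alternative Lemma, and it leaves open the case where $z_k$ escapes while $\lambda_k$ stays away from zero. Under the hypotheses of Corollary 1, 2 or 3, no exceptional sequence exists. Hence $\lambda_k=0$ for all large $k$, whichever $z_k$ is selected, and a solution is obtained after finitely many of these subproblems. For a monotone piecewise convex map there are only two outcomes. If the problem is feasible, the procedure stops in the same way. If not, (1) and (6) keep $\lambda_k$ above a positive constant, and every direction of the sequence is a certificate of infeasibility.
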